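# A Short Proof of a Berry-Esseen Type Bound for the Smoothed Grenander Estimator at Points of Negative Slope

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lotfi Colvani and Zamini (2022) stated a rate of normal approximation for the studentized, kernel-smoothed Grenander estimator of a decreasing density $f$ with two bounded derivatives. Their argument rests on the Kiefer-Wolfowitz theorem. We give a short direct proof of the same rate, under the same bandwidth conditions, for kernels of bounded variation and at interior points $y$ with $f'(y)<0$. The least concave majorant is bounded by a single straight line, and the only limit theorem needed is the classical Berry-Esseen inequality. The conditions on the variation of the kernel and on $f'(y)$ are used in the original argument but are missing from the original statement. We show that the statement is false if either is omitted.

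**Keywords:** Berry-Esseen bound, Grenander estimator, Kernel smoothing, Kiefer-Wolfowitz theorem.

**Mathematics Subject Classification (2010):** 62G05, 62G07, 62G20.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a nonincreasing density $f$ on $[a,b]$, with distribution function $F$ and empirical distribution function $F_n$. Write $\hat F_n$ for the least concave majorant of $F_n$ on $[a,b]$. Its left derivative is the Grenander estimator $\tilde f_n$. Given a probability density $K$ vanishing outside $[-1,1]$ and bandwidths $h_n\to0$, the smoothed estimator studied by Durot and Lopuhaä (2014) is

$$\hat f_n(y)=\frac1{h_n}\int K\Big(\frac{y-x}{h_n}\Big)\,d\hat F_n(x),\qquad a+h_n\le y\le b-h_n .$$

Put $\kappa=\int K^2$ and $\hat\sigma_n^2(y)=\kappa\hat f_n(y)$. With $\Phi$ the standard normal distribution function, let

$$\Delta_n(y)=\sup_{x\in\mathbb R}\Big|P\Big[\sqrt{nh_n}\big(\hat f_n(y)-f(y)\big)\le x\hat\sigma_n(y)\Big]-\Phi(x)\Big| .$$

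The main result of Lotfi Colvani and Zamini (2022), their Theorem 2.6, asserts that

$$\Delta_n(y)=O\Big(\frac{(\log\log n)^{1/2}}{n^{1/2}h_n}+\frac1{(nh_n)^{1/2}}+\frac{(\log n)^{2/3}}{n^{1/6}h_n^{1/2}}+h_n+n^{1/2}h_n^{5/2}\Big). \tag{1.1}$$

It is stated for strictly decreasing $f$ with two bounded derivatives, for $K$ with mean zero and $\int K^3<\infty$, and under the bandwidth conditions recalled in Section 2.

Their argument passes through three intermediate Berry-Esseen bounds, and treats $\hat\sigma_n$ by Marshall's lemma and Chung's law of the iterated logarithm. The main difficulty is delegated to the theorem of Kiefer and Wolfowitz (1976), by which $\sup|\hat F_n-F_n|$ has order $(n^{-1}\log n)^{2/3}$. We know of two routes to that theorem. The first interpolates $F_n$ on a grid, proves that the interpolant is concave with high probability, and combines Marshall's lemma with bounds on the interpolation errors. See Balabdaoui and Wellner (2007) for a modern account and Fang (2019) for extensions. The second, taken by Durot and Lopuhaä (2014), uses a Gaussian approximation and a lemma that localizes the majorant.

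Our proof has three steps and needs none of these tools.

1. A Chernoff bound shows that $F_n$ gives every interval the correct mass, up to a relative error $\delta=(n^{-1}\log n)^{1/3}$ and an additive error $4\delta^2$.
2. Consequently the line of slope $f(t)$ through $(t,F_n(t))$, raised by $O(\delta^2)$, lies above $F_n$. It therefore lies above $\hat F_n$.
3. On one event of high probability, the studentized statistic is within the required distance of a standardized sum of independent variables. This handles the bias, the variance and the studentization together.

The statement of (1.1) has to be corrected in two respects. The Kiefer-Wolfowitz theorem requires $f$ and $-f'$ to be bounded away from zero, which does not follow from strict monotonicity. Also, inequality (2.9) of Lotfi Colvani and Zamini (2022) uses $\int|dK|<\infty$. We assume that $K$ has bounded variation, and we impose the lower bounds on $f$ and $-f'$ only at the point $y$. Proposition 2.4 shows that (1.1) can fail without the condition on $K$, and that it does fail when $f'(y)=0<f(y)$.

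Several ingredients are borrowed. The comparison with the ordinary kernel estimator is that of Durot and Lopuhaä (2014, Lemma 4.2). Subtracting the tangent of $F$ is standard in the local limit theory of $\hat F_n-F_n$; see Kulikov and Lopuhaä (2006) and Lopuhaä and Musta (2018). Union bounds over all intervals are also standard; see, for example, Ryter and Dümbgen (2024). The faster convergence of monotone estimators where the derivative vanishes, which underlies our first counterexample, is known from Wright (1981) and Cator (2008).

Section 2 contains the statements, and the Appendix contains the proofs.

## 2. Main results

For $a+h_n\le y\le b-h_n$, let

$$f_n(y)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{y-X_i}{h_n}\Big),\qquad \sigma_n^2(y)=nh_n\operatorname{Var}f_n(y),\qquad \sigma^2(y)=\kappa f(y).$$

The rate in our theorem is

$$\varepsilon_n=\frac{(\log n)^{2/3}}{n^{1/6}h_n^{1/2}}+n^{1/2}h_n^{5/2}.$$

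**Assumptions**

**H** $\quad nh_n^5\to0$ and $nh_n^3/(\log n)^4\to\infty$.

**F** $\quad f$ is nonincreasing and twice differentiable on $[a,b]$, and $f,|f'|,|f''|\le M$.

**K** $\quad \int uK(u)\,du=0$.

**V** $\quad K$ has finite total variation $V$ on $\mathbb R$.

Assumptions **H**, **F** and **K** are among those of Lotfi Colvani and Zamini (2022). Assumption **H** says exactly that $\varepsilon_n\to0$.

**Theorem 2.1.** *Assume* **H**, **F**, **K** *and* **V**, *and let $\gamma>0$. There are constants $C$ and $n_0$ such that*

$$\Delta_n(y)\le C\varepsilon_n$$

*for all $n\ge n_0$ and all $y\in[a+h_n,b-h_n]$ with $f(y)\ge\gamma$ and $f'(y)\le-\gamma$.*

**Remark 2.2.** Since $\varepsilon_n$ is the sum of two of the terms in (1.1), Theorem 2.1 gives (1.1) at every fixed $y\in(a,b)$ with $f'(y)<0$. At such a point $f(y)>0$ automatically. If $f$ and $-f'$ are bounded away from zero on $[a,b]$, it gives (1.1) uniformly on $[a+h_n,b-h_n]$. Under **H** the other three terms in (1.1) are $o(\varepsilon_n)$, so the two rates are equivalent. The original statement carries the qualifier "a.s.", which we omit because $\Delta_n(y)$ is not random.

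**Remark 2.3.** The proof uses $\hat\sigma_n(y)$ only through the estimate $\hat\sigma_n^2(y)=\sigma_n^2(y)+O(h_n)$. Under the same hypotheses, the bound therefore also holds with $\sigma(y)$ in place of $\hat\sigma_n(y)$, as in Theorem 2.3 of Lotfi Colvani and Zamini (2022).

The next result explains the two hypotheses that we have added. It plays no part in the proof of Theorem 2.1.

**Proposition 2.4.**

*(i) Assume* **H**, **F**, **K** *and* **V**. *If $y\in(a,b)$ is fixed and $f'(y)=0<f(y)$, then $\sqrt{nh_n}\,(\hat f_n(y)-f(y))/\hat\sigma_n(y)\to0$ in probability. Hence $\Delta_n(y)\not\to0$. An example is the strictly decreasing density $f(x)=\frac12-\frac{x^3}4$ on $[-1,1]$, at $y=0$.*

*(ii) Let $f(x)=\frac12-\frac x4$ on $[-1,1]$ and $h_n=n^{-1/4}$. There is an even kernel $K$, continuous on $[-1,1]$ with values in $[\frac14,\frac34]$ there, such that $\limsup_n\Delta_n(0)/\varepsilon_n=\infty$.*

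Both examples satisfy every hypothesis printed with (1.1).

## Appendix

Write $h=h_n$ and $\delta=(n^{-1}\log n)^{1/3}$. For an interval $I=(s,t]$, put $F(I)=F(t)-F(s)$, and define $F_n(I)$ in the same way.

We use the classical Berry-Esseen inequality (Petrov, 1995, Chapter 5). If $\xi_1,\dots,\xi_n$ are independent and identically distributed with variance $v>0$, then, with an absolute constant $C_0$,

$$\sup_x\Big|P\Big[\frac1{\sqrt{nv}}\sum_{i=1}^n(\xi_i-E\xi_i)\le x\Big]-\Phi(x)\Big|\le \frac{C_0\,E|\xi_1-E\xi_1|^3}{v^{3/2}\sqrt n}. \tag{A.1}$$

**Lemma A.1.** *For $n\ge27$ there is an event $A_n$, with $P(A_n^c)\le2/n$, on which*

$$|F_n(I)-F(I)|\le\delta F(I)+4\delta^2\qquad\text{for all } I=(s,t]\subset[a,b].$$

*Proof.* Fix $I$ and let $p=F(I)$. Since $nF_n(I)$ is binomial, for $\lambda=\pm\delta$ we have

$$Ee^{\lambda n(F_n(I)-p)}\le e^{np(e^\lambda-1-\lambda)}\le e^{np\delta^2}.$$

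By Markov's inequality,

$$|F_n(I)-p|\le\delta p+3\delta^2 \tag{A.2}$$

fails with probability at most $2e^{-3n\delta^3}=2n^{-3}$. Choose $a=q_0<\dots<q_n=b$ with $F(q_j)=j/n$. Let $A_n$ be the event that (A.2) holds for all $n(n+1)/2$ intervals $(q_i,q_j]$. Then $P(A_n^c)\le2/n$.

Any $I$ lies between two such intervals, the smaller possibly empty, whose $F$-masses are within $2/n$ of $F(I)$. Passing to $I$ therefore adds at most $2(1+\delta)/n\le\delta^2$ to the error. □

**Lemma A.2.** *Assume* **F**, *and let $y\in[a+h,b-h]$ satisfy $f'(y)\le-\gamma$. Put $w=2M\delta/\gamma$, and suppose that $n\ge27$ and $h+w\le\gamma/(2M)$. Then, on $A_n$,*

$$0\le\hat F_n(t)-F_n(t)\le\Big(4+\frac{2M^2}{\gamma}\Big)\delta^2\qquad\text{whenever } |t-y|\le h .$$

*Proof.* Since $|f''|\le M$, we have $f'\le-\gamma/2$ on $[t-w,t+w]\cap[a,b]$. As $f$ is monotone, it follows that $|f(v)-f(t)|\ge\gamma w/2=M\delta$ for all $v\in[a,b]$ with $|v-t|\ge w$.

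Let $s\in[a,b]$, and let $I$ be the interval between $s$ and $t$. Whichever side of $t$ contains $s$, monotonicity gives

$$F(s)-F(t)-f(t)(s-t)=-\int_I|f(v)-f(t)|\,dv .$$

Hence, by Lemma A.1,

$$F_n(s)-F_n(t)-f(t)(s-t)\le4\delta^2+\int_I\big(\delta f(v)-|f(v)-f(t)|\big)\,dv\le4\delta^2+M\delta w .$$

The last step holds because the integrand is at most $M\delta$, and is nonpositive for $|v-t|\ge w$.

Thus the line $s\mapsto F_n(t)+f(t)(s-t)+4\delta^2+M\delta w$ lies above $F_n$ on $[a,b]$. Being concave, it lies above $\hat F_n$. Now take $s=t$. □

**Proof of Theorem 2.1.** Let $n$ be large. All constants implied by $O(\cdot)$ are nonrandom and independent of $n$, $x$ and $y$. We drop the argument $y$ from $\sigma$, $\sigma_n$ and $\hat\sigma_n$. Put

$$\xi_i=K\Big(\frac{y-X_i}h\Big),\qquad S=f_n(y)-Ef_n(y),\qquad Z=\frac{\sqrt{nh}\,S}{\sigma_n}.$$

By Taylor's formula and **K**,

$$Ef_n(y)=\int K(u)f(y-hu)\,du=f(y)+O(h^2),$$

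$$\sigma_n^2=\frac{\operatorname{Var}\xi_1}h=\int K^2(u)f(y-hu)\,du-h\big(Ef_n(y)\big)^2=\sigma^2+O(h).$$

In particular, $\sigma_n$ is bounded and bounded away from zero. Since $0\le\xi_1\le V$, we have $E|\xi_1-E\xi_1|^3\le V\operatorname{Var}\xi_1$. So (A.1) and Chebyshev's inequality give

$$\sup_x|P(Z\le x)-\Phi(x)|=O\big((nh)^{-1/2}\big),\qquad P(|S|>h)=O\big((nh^3)^{-1}\big). \tag{A.3}$$

We may take $K$ right-continuous, since this changes it at only countably many points. Writing $K(u)=\int 1\{v\le u\}\,dK(v)$ and using Fubini's theorem, we get

$$\hat f_n(y)-f_n(y)=\frac1h\int_{[-1,1]}(\hat F_n-F_n)(y-hv)\,dK(v).$$

By Lemma A.2 and **V**, this is $O(\delta^2/h)$ on $A_n$.

Now work on the event $G=A_n\cap\{|S|\le h\}$. Put $r=\delta^2/h+h^2$, so that $\varepsilon_n=\sqrt{nh}\,r$. We have shown that

$$\hat f_n(y)-f(y)=S+O(r).$$

By **H**, $\delta\le h$, so the right side is $O(h)$. Hence $\hat\sigma_n^2=\sigma^2+O(h)=\sigma_n^2+O(h)$. In particular $\hat\sigma_n>0$, and

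$$\frac{\sqrt{nh}\,\big(\hat f_n(y)-f(y)\big)}{\hat\sigma_n}=\sqrt{nh}\,\big(S+O(r)\big)\Big(\frac1{\sigma_n}+O(h)\Big)=Z+O(\varepsilon_n),$$

because $|S|h\le h^2\le r$. Thus, for some constant $C_1$, the probability in the definition of $\Delta_n(y)$ lies between

$$P(Z\le x-C_1\varepsilon_n)-P(G^c)\qquad\text{and}\qquad P(Z\le x+C_1\varepsilon_n)+P(G^c).$$

Since $\Phi'\le1$, (A.3) and Lemma A.1 yield

$$\Delta_n(y)\le C_1\varepsilon_n+O\big((nh)^{-1/2}+n^{-1}+(nh^3)^{-1}\big).$$

Finally, $h\le1\le nh^3$, so each of the last three terms is at most $(nh^3)^{-1/6}\le\varepsilon_n$. □

**Proof of Proposition 2.4.** Both parts use the identity $\hat f_n(y)=\int K(u)\tilde f_n(y-hu)\,du$.

*(i)* Put $L=n^{-1/5}$. For large $n$ we have $h\le L$, so

$$\tilde f_n(y+L)\le\hat f_n(y)\le\tilde f_n(y-L).$$

Each linear piece of $\hat F_n$ meets $F_n$ at its endpoints, and its extension lies above $F_n$. Apply this at the right endpoint of the piece giving the slope at $y-L$, and at the left endpoint of the piece giving the slope at $y+L$. As $f$ is nonincreasing, we obtain

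$$\tilde f_n(y-L)\le\sup_{y-L\le v\le b}\frac{F_n((y-2L,v])}{v-(y-2L)}\le f(y-2L)\sup_{y-L\le v\le b}\frac{F_n((y-2L,v])}{F((y-2L,v])},$$

$$\tilde f_n(y+L)\ge\inf_{a\le v\le y+L}\frac{F_n((v,y+2L])}{y+2L-v}\ge f(y+2L)\inf_{a\le v\le y+L}\frac{F_n((v,y+2L])}{F((v,y+2L])}.$$

Along each of these two nested families of intervals, $F_n(I)/F(I)$ is a reverse martingale with mean one. Indeed, given the counts in $I'\supset I$ and in all larger intervals, the count in $I$ is binomial with parameters $nF_n(I')$ and $F(I)/F(I')$. If $I_0$ is the smallest interval of the family, Doob's inequality gives

$$P\Big[\sup_I\Big|\frac{F_n(I)}{F(I)}-1\Big|>z\Big]\le\frac1{z^2nF(I_0)}=O\Big(\frac1{z^2nL}\Big).$$

Moreover, $f(y\pm2L)=f(y)+O(L^2)$ because $f'(y)=0$. Therefore

$$\hat f_n(y)-f(y)=O_P\big(L^2+(nL)^{-1/2}\big)=O_P(n^{-2/5}).$$

It follows that $\hat\sigma_n(y)\to\sigma(y)>0$ in probability. The studentized statistic is then $O_P((nh^5)^{1/10})$, which tends to zero by **H**.

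*(ii)* Let $c_i=2^{-i-2}$. For positive integers $N_1<N_2<\cdots$ to be chosen, define on $[-1,1]$

$$K(u)=\frac12+\sum_{i\ge1}c_i\cos(\pi N_iu),\qquad K^{(j)}(u)=\frac12+\sum_{1\le i<j}c_i\cos(\pi N_iu).$$

These are even continuous densities on $[-1,1]$ with values in $[\frac14,\frac34]$, and each $K^{(j)}$ satisfies **V**. The numbers

$$\kappa_j=\int (K^{(j)})^2=\frac12+\sum_{i<j}c_i^2\qquad\text{and}\qquad\kappa=\frac12+\sum_{i\ge1}c_i^2$$

do not depend on the $N_i$. Fix $z_j\in(\kappa_j,\kappa)$, and let $\hat f_n^{(j)}$ be the estimator with kernel $K^{(j)}$.

For $n\ge16$ we have $h\le\frac12$. Since $\tilde f_n$ is a nonincreasing density on $[-1,1]$, the monotone function $u\mapsto\tilde f_n(-hu)$ takes values in $[0,2]$ for $|u|\le1$. Integration by parts gives

$$\Big|\int_{-1}^1\cos(\pi N_iu)\tilde f_n(-hu)\,du\Big|\le\frac2{\pi N_i},$$

and hence

$$|\hat f_n(0)-\hat f_n^{(j)}(0)|\le1/N_j. \tag{A.4}$$

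For $z>0$ and $t\ge0$, the inequality $\sqrt{nh}\,(t-f(0))\le\sqrt{zt}$ is equivalent to $t\le\tau_n(z)$, where $\tau_n$ is a strictly increasing function that does not depend on the kernel.

Suppose that $N_1,\dots,N_{j-1}$, and with them $K^{(j)}$, have been chosen. By Theorem 2.1,

$$P\big[\hat f_n^{(j)}(0)\le\tau_n(z_j)\big]\to\Phi\big(\sqrt{z_j/\kappa_j}\big)>\Phi(1).$$

Choose $n_j\ge\max(j,16)$ so that this probability is at least $\Phi(1)+j\varepsilon_{n_j}$ at $n=n_j$. Then choose $N_j$, larger than its predecessors, with $1/N_j\le\tau_{n_j}(\kappa)-\tau_{n_j}(z_j)$. By (A.4), whatever the later choices,

$$P\big[\hat f_{n_j}(0)\le\tau_{n_j}(\kappa)\big]\ge\Phi(1)+j\varepsilon_{n_j}.$$

The left side is the probability in the definition of $\Delta_{n_j}(0)$ at $x=1$. Hence $\Delta_{n_j}(0)\ge j\varepsilon_{n_j}$ for every $j$. □

## Conclusions

The bound (1.1) follows from a binomial tail estimate, one affine majorant and the classical Berry-Esseen inequality. Assume **H**, **F**, **K** and **V**. At a fixed interior point $y$ of a strictly decreasing density, the bound then holds if and only if $f'(y)<0$. Assumption **V** cannot be replaced by the original integrability conditions on the kernel.

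## References

Balabdaoui F. and Wellner J. A. (2007), A Kiefer-Wolfowitz theorem for convex densities, *IMS Lecture Notes-Monograph Series*, **55**, 1–31.

Cator E. (2008), Technical report: Adaptivity and optimality of the monotone least squares estimator for four different models, arXiv:0805.1855.

Durot C. and Lopuhaä H. P. (2014), A Kiefer-Wolfowitz type of result in a general setting, with an application to smooth monotone estimation, *Electronic Journal of Statistics*, **8(2)**, 2479–2513.

Fang Z. (2019), Refinements of the Kiefer-Wolfowitz theorem and a test of concavity, *Electronic Journal of Statistics*, **13**; arXiv:1906.10305.

Kiefer J. and Wolfowitz J. (1976), Asymptotically minimax estimation of concave and convex distribution functions, *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete*, **34**, 73–85.

Kulikov V. N. and Lopuhaä H. P. (2006), The limit process of the difference between the empirical distribution function and its concave majorant, *Statistics and Probability Letters*, **76**, 1781–1786.

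Lopuhaä H. P. and Musta E. (2018), The distance between a naive cumulative estimator and its least concave majorant, *Statistics and Probability Letters*, **139**; arXiv:1706.05173.

Lotfi Colvani Z. and Zamini R. (2022), A Berry-Esseen type bound for a smoothed version of Grenander estimator, *Journal of Data Science and Modeling*, **1(1)**, 1–9.

Petrov V. V. (1995), *Limit Theorems of Probability Theory*, Oxford University Press, New York.

Ryter D. B. and Dümbgen L. (2024), On the tails of log-concave density estimators, arXiv:2409.17910.

Wright F. T. (1981), The asymptotic behavior of monotone regression estimates, *The Annals of Statistics*, **9**, 443–448.
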